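# A Short Proof that Search Queries and Clicks Can Be Released Privately

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Korolova, Kenthapadi, Mishra and Ntoulas proved that the frequent queries of a search log can be published with differential privacy, together with noisy query and click counts. We prove their theorem from one union bound and one application of the triangle inequality. The output of their algorithm is a fixed function of a set of candidate queries and a table of noisy counts, and we pass from a log to its neighbor by exchanging first the set and then the table. The proof has no cases, conditioning, induction or composition theorem, and it quotes no earlier result.

## 1. INTRODUCTION

A search log is harder to publish than an ordinary table of counts, because the labels of the counts are themselves secret. If only one person ever typed a query, then printing that query exposes them, however much noise is added to its count.

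Korolova et al. [10] dealt with this by publishing a query only when its noisy frequency passes a threshold. Noisy thresholding is now a standard tool, known as the stability-based histogram. Their analysis first treats users who pose one query, with separate cases for old and new queries and for the two directions of the privacy inequality. It then extends this to $d$ queries by telescoping products, analyzes the query counts and the click counts, and composes the three guarantees. Later analyses of thresholding are shorter, but each leaves some of this work to be done.

### 1.1 Contributions

The algorithm uses the log for two purposes: to learn which queries are candidates, and to obtain their counts. We divide the proof according to these two uses and treat all stages of the algorithm together.

**Candidates:** Replacing the candidates of a log by those of its neighbor, while keeping the noisy counts, rarely changes the output. This accounts for $\delta$.

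**Counts:** Once the candidates are fixed, the output is a function of one vector of Laplace variables. Replacing the counts changes the density of this vector by a bounded factor. This accounts for $\epsilon$.

The two steps give Theorem 1 of [10] for all its parameters, with the same $\delta$ and an $\epsilon$ that is never larger. Section 5 contains the entire proof. Section 6, which the theorem does not need, shows that the same argument determines the optimal $\delta$.

## 2. RELATED WORK

We review the existing routes to the theorem and then the sources of the ideas used here.

### 2.1 Analyses of Noisy Thresholding

Götz et al. [7] found the thresholding algorithm independently and analyzed it under a different privacy definition. Wilson et al. [13] adapted it to SQL queries, and Karrer et al. [9] analyzed a Gaussian version exactly. The shortest routes to the theorem that we know from earlier work are the following two.

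*Conditioning.* Gopi et al. [6, Theorem 4.1] condition the run on the larger data set on releasing no new item, and identify the conditional law as a post-processed Laplace mechanism. A separate lemma [6, Lemma 2.1] removes the conditioning. It needs one argument for each direction of the privacy inequality, and the second has a further case split. Rogers [11] builds a general framework on the same conditioning, for approximate concentrated differential privacy.

*One item at a time.* The textbook proof [2, 12] treats one item per user, in two cases according to whether the affected bin is empty in one of the data sets. For the addition or removal of one query it gives the parameters $(1/b,\frac12e^{(1-K)/b})$. Chaining this bound $d$ times is set aside in [10], but with these parameters it does suffice, since $\frac12e^{(1-K)/b}\sum_{j=0}^{d-1}e^{j/b}\le\frac d2e^{(d-K)/b}$.

Both routes handle the selection of queries. The theorem then follows from two more applications of the Laplace mechanism and an adaptive composition theorem. Every proof, including ours, bounds a Laplace ratio and a Laplace tail. The table lists what else each one needs.

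| | Original [10] | Conditioning | One item at a time | This paper |
|---|---|---|---|---|
| Cases for an old or a new query | yes | no | yes | no |
| Chaining over the user's queries | yes | no | yes | no |
| Factoring out the event that no new query is released | yes | yes | no | no |
| Separate arguments for the two directions | yes | yes | no | no |
| Composition of three stages | yes | yes | yes | no |

### 2.2 Proof Techniques

Our ingredients are standard. Lemma 2 is the calculation behind the Laplace mechanism of Dwork et al. [5]. Lemma 1 is an "identical until bad" argument of the kind used in cryptography [1], and its union bound already appears in [10]. Cardoso and Rogers [3] pad a histogram with dummy items for the sake of the analysis.

Two works are particularly close. When the first log is the larger one, our intermediate experiment selects queries just as the conditioned run of Gopi et al. [6] does. They use that one experiment for both directions, whereas we let it depend on the direction, so that one argument covers both. Kaplan et al. [8, Theorem 4.1] study a continually updated histogram. They draw the noise independently of the data, postpone thresholding until release, and prove privacy by shifting the noise of the single bin in which neighboring inputs differ. We take the same view of the noise. Our contribution is to arrange these ideas so that a single intermediate experiment handles all of a user's queries and clicks and all three stages of the algorithm.

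## 3. PRIVACY DEFINITION

A search log records the queries and clicks of finitely many users. Two logs are *neighbors* if one is obtained from the other by adding the entire history of one user, whom we call the *extra user*. This is the relation under which the theorem is proved in [10]. Section 6.2 discusses replacing a user.

**Definition 1** ([4, 5]). A randomized algorithm $A$ is $(\epsilon,\delta)$-*differentially private* if
$$\Pr[A(D)\in S]\le e^{\epsilon}\Pr[A(D')\in S]+\delta$$
for every ordered pair of neighbors $D,D'$ and every measurable set $S$ of outputs.

We write $\mathrm{Lap}(s)$ for a random variable with density $\frac1{2s}e^{-|z|/s}$. Integrating gives $\Pr[\mathrm{Lap}(s)>t]=\frac12e^{-t/s}$ for $t\ge0$.

## 4. THE RELEASE ALGORITHM

The algorithm of [10] has positive integer limits $d,d_c$, positive noise scales $b,b_q,b_c$, and a threshold $K$. Let $M(q,D)$ be the number of occurrences of query $q$ in $D$, and let $C(q,u,D)$ be the number of clicks on URL $u$ for query $q$.

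**Algorithm 1** (Korolova et al.), on input $D$:

1. Truncate $D$ to each user's first $d$ queries and first $d_c$ clicks.
2. Select each query $q$ occurring in $D$ for which $M(q,D)+\mathrm{Lap}(b)>K$.
3. For each selected $q$, publish $\langle q,\ M(q,D)+\mathrm{Lap}(b_q)\rangle$.
4. For each selected $q$ and each of its top ten results $u$, publish $\langle q,\ u,\ C(q,u,D)+\mathrm{Lap}(b_c)\rangle$.

The output $A(D)$ is the set of published tuples. As in [10], all noise variables are independent, and the top ten results of a query are public information that does not depend on the input log.

Step 1 acts on each user separately, so it takes neighbors to neighbors. From now on we assume that all logs have been truncated.

## 5. PRIVACY GUARANTEES

Let $K\ge d$. The privacy parameters in [10] are
$$\epsilon_{alg}=d\ln\alpha+\frac d{b_q}+\frac{d_c}{b_c},\qquad \delta_{alg}=\frac d2\,e^{(d-K)/b},$$
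where $\alpha=\max\left(e^{1/b},\,1+\frac1{2e^{(K-1)/b}-1}\right)$. Put
$$\epsilon=\frac db+\frac d{b_q}+\frac{d_c}{b_c}.$$
Since $\alpha\ge e^{1/b}$, we have $\epsilon\le\epsilon_{alg}$.

**THEOREM 1.** *Algorithm 1 is $(\epsilon,\delta_{alg})$-differentially private, and hence $(\epsilon_{alg},\delta_{alg})$-differentially private.*

### 5.1 Proof Overview

Fix neighbors $D,D'$, either of which may be the larger. Let $V$ and $V'$ be the sets of queries occurring in them.

We draw all the noise in advance. Let $X$ be the random table with one row for each $q\in V\cup V'$, namely
$$\Big(\underbrace{M(q,D)+\mathrm{Lap}(b)}_{X_q},\quad M(q,D)+\mathrm{Lap}(b_q),\quad \big(C(q,u,D)+\mathrm{Lap}(b_c)\big)_u\Big),$$
where $u$ runs over the top ten results for $q$ and all the noise variables are independent. Define $X'$ in the same way from $D'$, with the same set of rows.

For a set $W\subseteq V\cup V'$ and a table $y$, let $F(W,y)$ be the output of the following rule: for each $q\in W$ whose first entry $y_q$ exceeds $K$, publish the other entries of its row with their labels. The function $F$ does not consult either log. Noise that is drawn and never used has no effect, so
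$$A(D)\text{ is distributed as }F(V,X),\qquad A(D')\text{ is distributed as }F(V',X').$$
We compare both with $F(V',X)$, which takes its candidates from $D'$ and its counts from $D$.

**Lemma 1.** $\Pr[F(V,X)\ne F(V',X)]\le\delta_{alg}$.

**Lemma 2.** $\Pr[X\in B]\le e^{\epsilon}\Pr[X'\in B]$ *for every measurable set $B$ of tables.*

Given a measurable set $S$ of outputs, apply Lemma 1 and then Lemma 2 with $B=\{y:F(V',y)\in S\}$:
$$\Pr[F(V,X)\in S]\ \le\ \Pr[F(V',X)\in S]+\delta_{alg}\ \le\ e^{\epsilon}\Pr[F(V',X')\in S]+\delta_{alg}.$$
This is Theorem 1. It remains to prove the two lemmas.

### 5.2 Privacy for Exchanging the Candidates

PROOF OF LEMMA 1. The two outputs agree unless $X_q>K$ for some query $q$ in exactly one of $V,V'$. Such a query is posed only by the extra user. Hence there are at most $d$ of them, and each has $M(q,D)\le d$. By the union bound and $K\ge d$, the outputs differ with probability at most
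$$d\cdot\Pr[\mathrm{Lap}(b)>K-d]=\frac d2\,e^{(d-K)/b}.\qquad\square$$

### 5.3 Privacy for Exchanging the Counts

PROOF OF LEMMA 2. For each position $i$ of the table, let $x_i$ and $x_i'$ be the true counts in $D$ and $D'$, and let $s_i\in\{b,b_q,b_c\}$ be the noise scale. The extra user contributes a total of at most $d$ to the first column, at most $d$ to the second, and at most $d_c$ to the click columns together. By the triangle inequality, the densities $f,f'$ of $X,X'$ therefore satisfy
$$\frac{f(y)}{f'(y)}=\exp\Big(\sum_i\frac{|y_i-x_i'|-|y_i-x_i|}{s_i}\Big)\le\exp\Big(\sum_i\frac{|x_i-x_i'|}{s_i}\Big)\le e^{\epsilon}.$$
Integrating $f\le e^\epsilon f'$ over $B$ proves the lemma. $\square$

This completes the proof of Theorem 1.

## 6. DISCUSSION

When $D$ is the smaller log, $F(V',X)$ may publish a query that does not occur in $D$. Algorithm 1 never does this, but the intermediate experiment is free to, and this is why one argument serves both directions. The order of the exchanges also matters: exchanging the counts first would multiply $\delta_{alg}$ by $e^\epsilon$.

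### 6.1 The Optimal Additive Parameter

A more careful estimate in Lemma 1 gives the best possible $\delta$. For real $m\in[0,d]$, let $p_m=\frac12e^{(m-K)/b}$, and define
$$\delta^*=\max\{\,p_d,\ 1-(1-p_1)^d\,\}.$$
The second expression is familiar from the setting in which a user's items are distinct [13, 9]. A related maximum, over the number of new items, appears in [6].

**Proposition 1.** *For $K\ge d$, Algorithm 1 is $(\epsilon,\delta^*)$-differentially private. It is not $(\epsilon',\delta)$-differentially private for any finite $\epsilon'$ and any $\delta<\delta^*$.*

PROOF. The function $g(m)=-\ln(1-p_m)=\sum_{j\ge1}p_m^j/j$ is increasing and convex on $[0,d]$. Let $L=\max\{g(1),g(d)/d\}$. The inequality $g(m)\le Lm$ holds at $m=1$ and $m=d$, and so throughout $[1,d]$.

For each $q$ in exactly one of $V,V'$, let $m_q\ge1$ be the number of times the extra user poses it. Then $M(q,D)\le m_q$ and $\sum_q m_q\le d$. By independence, the probability that none of these queries has $X_q>K$ is at least
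$$\exp\Big(-\sum_q g(m_q)\Big)\ge e^{-Ld}=1-\delta^*.$$
Thus Lemma 1, and with it Theorem 1, holds with $\delta^*$ in place of $\delta_{alg}$.

For the lower bound, let $D'$ be empty, so that its output is always empty. Let $D$ have one user, who poses either one query $d$ times or $d$ distinct queries. The output on $D$ is nonempty with probability $p_d$ or $1-(1-p_1)^d$ respectively, so $\delta$ must be at least each of these. $\square$

### 6.2 Replacing a User

Suppose instead that neighbors differ by replacing one user's history. At most $2d$ queries then lie in exactly one of $V,V'$, each still with $M(q,D)\le d$, and the bounds on the column differences in Lemma 2 double. The same proof gives $(2\epsilon,2\delta_{alg})$-differential privacy.

Some loss is unavoidable, so the constants of [10] must be read as referring to the addition or removal of a user. Take $d=d_c=b_q=1$, $b=b_c=10$ and $K=101$, so that $\epsilon_{alg}=1.2$ and $\delta_{alg}=\frac12e^{-10}$. Let two queries have counts $(n+1,n)$ in $D$ and $(n,n+1)$ in $D'$. Consider the event that both are published, the first with reported count at least $n+1$ and the second with reported count at most $n$. As $n\to\infty$, its probability tends to $\frac14$ under $D$ and to $\frac14e^{-2}$ under $D'$. This violates the $(\epsilon_{alg},\delta_{alg})$ inequality, since $\frac14>\frac14e^{-0.8}+\frac12e^{-10}$.

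## 7. REFERENCES

[1] M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. In *EUROCRYPT*, 2006.

[2] M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. In *ITCS*, 2016.

[3] A. R. Cardoso and R. Rogers. Differentially private histograms under continual observation: Streaming selection into the unknown. arXiv:2103.16787, 2021.

[4] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[6] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. arXiv:2002.09745. Numbering follows the February 2020 version.

[7] M. Götz, A. Machanavajjhala, G. Wang, X. Xiao, and J. Gehrke. Publishing search logs: A comparative study of privacy guarantees. arXiv:0904.0682, 2009.

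[8] H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, and U. Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

[9] B. Karrer, D. Kifer, A. Wilkins, and D. Zhang. Exact privacy analysis of the Gaussian sparse histogram mechanism. arXiv:2202.01100, 2022.

[10] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.

[11] R. Rogers. A unifying privacy analysis framework for unknown domain algorithms in differential privacy. arXiv:2309.09170, 2023.

[12] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.

[13] R. J. Wilson, C. Y. Zhang, W. Lam, D. Desfontaines, D. Simmons-Marengo, and B. Gipson. Differentially private SQL with bounded user contribution. *Proceedings on Privacy Enhancing Technologies*, 2020(2):230–250.
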